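# Optimal Zeroth-Order Sampling for Non-Log-Concave Distributions: Sharp Diffusion Monte Carlo Rates and the Exact Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies sampling from an unnormalized density $e^{-V}$ on $\mathbb R^d$ without any isoperimetric inequality. As in the work of He, Rojas and Tao, the target $p$ has second moment at most $M$, and $V$, possibly discontinuous, grows at most like $\frac L2\|x-x^*\|^2$ around its minimizers.

We first sharpen their convergence theorem for Denoising Diffusion Monte Carlo (DDMC). With one posterior sample per step, the error bound needs no Monte Carlo variance term, and KL error $\varepsilon$ is reached in $\tilde O(\sqrt{d/\varepsilon})$ steps instead of $\tilde O(d/\varepsilon)$. Up to logarithms, no schedule or batch size does better.

We then determine the query complexity of the underlying problem. One parallel round of $\zeta(1+d/2)(LM/2\varepsilon)^{d/2}$ expected evaluations gives KL error $\varepsilon$, without early stopping or knowledge of $\min V$. This is optimal up to a dimension-free constant when $LM\ge d(d+2)/2$ and $\varepsilon\le1/48$. Last, as $\varepsilon\to0$, we find the exact leading constant on every individual target, and give one sampler that attains it on all targets.

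## 1 Introduction

Many tasks in statistics and molecular simulation require a sample from $p\propto e^{-V}$, given only evaluations of $V$. Langevin-type methods are well understood under log-concavity or a functional inequality, but they slow down when high barriers separate the modes. This has motivated samplers that run a denoising diffusion and estimate its score by Monte Carlo [2, 3, 4].

He, Rojas and Tao [1] analyzed this approach under very weak assumptions. Their main theorem bounds the KL error of the meta-algorithm DDMC by initialization, score estimation and discretization errors. It asks for $\tilde O(d/\varepsilon)$ steps and large batches of posterior samples. Producing these samples by rejection gives their algorithm ZOD-MC. It needs the global minimum of $V$, and its query bound scales as $\varepsilon^{-d/2-1}$, times a factor exponential in the squared norms of the iterates.

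Later work has developed other score estimators [5], reduced their variance [6], and shown that for smooth potentials the complexity in total variation (TV) is $(LM/d\varepsilon)^{\Theta(d)}$ [7]. Two questions remain. What is the true convergence rate of DDMC? How many queries does the sampling problem of [1] require? Our contributions are as follows.

- **A sharp convergence theorem for DDMC.** With batch size one, Theorem 1 removes the variance term of [1, Theorem 1]. It also reduces the discretization error of $N$ steps from $\tilde O(d/N)$ to $\tilde O(d/N^2)$. Proposition 1 gives a lower bound $\Omega(d/N^2)$.
- **Optimal query complexity.** Theorem 2 lowers the exponent of $1/\varepsilon$ to $d/2$. It removes the trajectory-dependent factor, the optimization oracle and the early stopping. It comes with a lower bound against all adaptive samplers.
- **The exact constant on every target.** Theorem 3 shows that the optimal cost on a target $p$ is
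$$(\mathsf c_d+o(1))\,\|p\|_\infty\left(\frac{\pi(M-\mathbb E_p\|x\|^2)}{\varepsilon}\right)^{d/2}$$
whenever $\mathbb E_p\|x\|^2<M$, with an explicit $\mathsf c_d\in[1/e,1]$. The lower bound also holds under the early-stopped criterion of [1].

| Result | Potential | Uses $\min V$ | Criterion | Queries |
|---|---|---|---|---|
| ZOD-MC [1] | quadratic growth | yes | KL + $W_2$ | $\tilde O_{d,L,M}(\varepsilon^{-d/2-1})\max_k e^{L\lVert x^*\rVert^2+\lVert x_k\rVert^2}$ |
| He–Zhang [7] | smooth | no | TV | $(LM/d\varepsilon)^{\Theta(d)}$, with gradients |
| Theorem 2(a) | quadratic growth | no | KL | $\zeta(1+\frac d2)(LM/2\varepsilon)^{d/2}$ |
| Theorem 2(b) | quadratic growth | allowed | KL | at least $\frac1{10}((LM-d)/2\varepsilon)^{d/2}-1$ |
| Corollary 2 | quadratic growth | no | KL, early stopping allowed | exactly $(\mathsf c_d+o(1))((LM-d)/2\varepsilon)^{d/2}$ |

*Table 1: Query complexity for targets with second moment at most $M$. The last two rows are stated for $LM\ge d(d+2)/2$ and $\varepsilon\le 1/48$. Here $\zeta$ is the Riemann zeta function, and $\zeta(1+d/2)<2.62$.*

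## 2 Preliminaries

### 2.1 Diffusion Model and DDMC

Let $\gamma^d$ be the standard Gaussian law, and let $X_0\sim p$ and $G\sim\gamma^d$ be independent. The Ornstein–Uhlenbeck marginal $p_t$ is the law of $X_t=e^{-t}X_0+\sqrt{1-e^{-2t}}\,G$. We write $p_{0|t}(\cdot|x)$ for the law of $X_0$ given $X_t=x$.

Fix noise levels $T=u_0>u_1>\dots>u_N=\delta>0$, and set
$$\gamma_k=u_k-u_{k+1},\qquad h_k=e^{\gamma_k}-1,\qquad \sigma_k^2=1-e^{-2u_k}.$$
DDMC uses a *posterior oracle*. On input $(k,x)$, it returns a fresh sample whose law is within $W_2$-distance $\eta_k$ of $p_{0|u_k}(\cdot|x)$.

> **Algorithm 1: DDMC [1].** Draw $x_0\sim\gamma^d$. For $k=0,\dots,N-1$:
> 1. Call the oracle $n_k$ times at $(k,x_k)$, and let $\bar z_k$ be the average of the answers.
> 2. With a fresh $\xi_k\sim\gamma^d$, set
> $$x_{k+1}=e^{\gamma_k}x_k+2h_k\frac{e^{-u_k}\bar z_k-x_k}{\sigma_k^2}+\sqrt{e^{2\gamma_k}-1}\,\xi_k.$$

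Let $q_k$ be the law of $x_k$.

**Assumption 1.** $\mathrm m_2^2:=\mathbb E_p\|x\|^2\le M$.

Under Assumption 1, and for comparable consecutive steps, [1, Theorem 1] bounds $\mathrm{KL}(p_\delta\|q_N)$ by a constant times
$$(d+M)e^{-2T}+\sum_k\frac{\gamma_ke^{-2u_k}}{\sigma_k^4}\Big(\eta_k^2+\frac M{n_k}\Big)+d\sum_k\frac{\gamma_k^2}{\sigma_k^4},\tag{1}$$
plus two further discretization terms.

### 2.2 Zeroth-Order Query Model

**Assumption 2.** The Borel function $V:\mathbb R^d\to\mathbb R$ attains its minimum $V^*$, and $V(x)-V^*\le\frac L2\|x-x^*\|^2$ for every $x$ and every minimizer $x^*$.

Let $\mathcal P$ be the set of potentials with $Z=\int e^{-V}<\infty$ that satisfy Assumptions 1 and 2. This is the class of [1, Corollary 1].

A *sampler* $\mathcal A$ is a randomized algorithm that knows $d,L,M$, evaluates $V$ at adaptively chosen points, and almost surely halts with an output in $\mathbb R^d$. Its expected number of evaluations on $V$ is $\mathsf Q(\mathcal A,V)$.

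The sampler is *$(\varepsilon,\delta)$-accurate* if its output law $q$ satisfies $\mathrm{KL}(p_\delta\|q)\le\varepsilon$ for every $V\in\mathcal P$, where $p_0=p$. The criterion in [1] has $\delta>0$. The case $\delta=0$ is the strongest, since adding forward noise to the output gives every other $\delta$ by data processing.

For $V\in\mathcal P$, define the peak density and the unused moment budget by
$$H=\|p\|_\infty=e^{-V^*}/Z,\qquad \Delta=M-\mathrm m_2^2.$$
Let $\omega_d$ be the volume of the unit ball and $B_\rho=\{\|x\|\le\rho\}$. Lemma 2 in Appendix B.6 gives
$$H\le\bar H:=(L/2\pi)^{d/2},\qquad \|x^*\|^2\le\rho_0^2:=2M\omega_d(LM/\pi)^{d/2}.$$

Finally, let $\phi(u)=u-1-\log u$. Let $U:[0,\infty)\to(0,1]$ be the decreasing inverse of its restriction to $(0,1]$, and put
$$\mathsf c_d=\frac1{\Gamma(1+d/2)}\int_0^1\phi(u)^{d/2}\,du.$$
For example, $\mathsf c_2=1/2$ and $\mathsf c_4=5/12$. Lemma 4 shows that $1/e\le\mathsf c_d\le1$.

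## 3 Optimal Sampling without Isoperimetry

Section 3.1 describes the samplers. Section 3.2 gives the convergence rate of DDMC, and Section 3.3 gives the query complexity. All proofs are in Appendix B.

### 3.1 One-Sample DDMC and Two Zeroth-Order Samplers

***One-sample DDMC.*** The bound (1) treats the randomness of $\bar z_k$ as an error. But a single exact posterior sample restores the joint law of the clean and noisy variables, so the law after one step can be computed exactly.

**Lemma 1.** *If $x_k\sim p_{u_k}$, $n_k=1$ and $\eta_k=0$, then*
$$x_{k+1}\overset d=e^{-u_{k+1}}X_0+\sigma_{k+1}\sqrt{1+r_k}\,G,\qquad r_k:=\frac{(4-2\sigma_k^2)h_k^2}{\sigma_k^2\sigma_{k+1}^2}.$$

The only local error is thus a relative excess $r_k$ in the noise variance. It is quadratic in the step size and does not depend on the target.

***A one-round sampler.*** Our first zeroth-order method is a truncated Poisson race, the mechanism behind A\* sampling [17]. We run it with the intensity
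$$\lambda(x)=-\bar H\log\big(1-e^{-\varepsilon\|x\|^2/M}\big)=\bar H\sum_{j\ge1}\frac1j e^{-j\varepsilon\|x\|^2/M}.$$
Its total mass is $\bar n=\zeta(1+d/2)(LM/2\varepsilon)^{d/2}$. To sample from $\lambda/\bar n$, choose $j$ with probability proportional to $j^{-1-d/2}$, then draw from $\mathcal N(0,\frac M{2j\varepsilon}I)$.

> **Algorithm 2: One-round sampler.**
> 1. Draw $J\sim\mathrm{Poisson}(\bar n)$, and independent $x_i\sim\lambda/\bar n$ and $\upsilon_i\sim\mathrm{Unif}[0,1]$ for $i\le J$.
> 2. Output the $x_i$ that minimizes $\upsilon_i\lambda(x_i)e^{V(x_i)}$. If $J=0$, output $0$.

***An instance-optimal sampler.*** The second method measures how much of the moment budget the bulk of $p$ uses. It then explores the tails only as far as the remaining budget requires.

Given $\hat V\le V^*$ and an integrable $g:\mathbb R^d\to[0,1]$, let $\mathrm{RS}(g)$ denote rejection sampling with proposal $g/\int g$ and acceptance probability $e^{\hat V-V(x)}$.

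> **Algorithm 3: Instance-optimal sampler.** Set $\tau=\min\{1/2,\varepsilon^{1/12}\}$ and $\rho=\sqrt{M/\tau}$.
> 1. Evaluate $V$ on a smallest $\sqrt{2\tau/L}$-net of $B_{\rho_0}$. Let $\hat V$ be the least value found, minus $\tau$.
> 2. Run $\mathrm{RS}(\mathbf 1_{B_\rho})$ independently $\lceil\tau^{-5}\rceil$ times. Let $\hat m$ be the average squared norm of the outputs, and set $\hat\Delta=(M-\hat m)_++3\tau M$.
> 3. Output $\mathrm{RS}(g)$, where $g=1$ on $B_\rho$ and $g(x)=U(\varepsilon\|x\|^2/\hat\Delta)$ elsewhere.

### 3.2 Convergence of DDMC

**Theorem 1.** *Let $p$ satisfy Assumption 1, and let $0<\delta<1\le T$. Run Algorithm 1 with $n_k=1$ and any schedule. Put*
$$R=\sum_{k=0}^{N-1}r_k,\qquad \Lambda=\log\big(27d^{3/2}(d+M)T\delta^{-2}\big).$$
*If $dR^2\le1/\min\{d,8\Lambda\}$, then*
$$\mathrm{KL}(p_\delta\|q_N)\le e^2\Big[(d+M)e^{-2T}+5\sum_{k=0}^{N-1}\frac{\gamma_ke^{-2u_k}}{\sigma_k^4}\eta_k^2+3dR^2\Big].\tag{2}$$

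**Remark 1.** Let $D=d\sum_k\gamma_k^2/\sigma_k^4$ be the last term of (1), and suppose $D\le1/16$. Then $\gamma_k\le\sigma_k^2/4$, so $\sigma_{k+1}^2\ge\sigma_k^2/2$ and $r_k\le11\gamma_k^2/\sigma_k^4$. Hence $dR\le11D\le1$, and Theorem 1 applies.

So whenever (1) is small, (2) keeps its initialization and oracle-bias terms up to constants, deletes the term $M/n_k$, and replaces $D$ by $O(D^2/d)$. Theorem 1 also covers schedules with $D$ nearly as large as $\sqrt d$, for which (1) gives no accuracy guarantee.

**Corollary 1.** *Let $\varepsilon,\delta\in(0,1)$, $T=1+\frac12\log\frac{d+M}\varepsilon$ and $S=T+\log\frac1\delta$. There is a schedule with*
$$N=O\Big(S^2\sqrt{d(\varepsilon^{-1}+\Lambda)}\Big)=\tilde O\big(\sqrt{d/\varepsilon}\big)$$
*for which one-sample DDMC satisfies $\mathrm{KL}(p_\delta\|q_N)=O(\varepsilon)$, provided that $\eta_k^2\le\varepsilon(e^{2u_k}-1)/S$.*

This rate is optimal for DDMC up to logarithmic factors.

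**Proposition 1.** *Let $p=\gamma^d$, $\eta_k=0$ and $T-\delta\ge1/4$. For every $N$-step schedule and all batch sizes, including exact scores ($n_k=\infty$),*
$$\mathrm{KL}(p_\delta\|q_N)\ge\frac d{1200N^2}.$$

**Comparison to score-based analyses.** Under a moment assumption, the $\tilde O(d/\varepsilon)$ step bound of [8] was improved to $\tilde O(d/\sqrt\varepsilon)$, for squared TV error $\varepsilon$ in [9] and for KL error $\varepsilon$ in [10]. Samplers with rejection corrections reach high accuracy with $\tilde O(d)$ score queries [11], and recently with $\tilde O(\sqrt d)$ [12]. In the latter regime the score error is amplified by $\tilde O(d^{1/4})$.

Theorem 1 obtains $\sqrt d$ for the unmodified exponential integrator, and amplifies the oracle error only by a constant. It uses posterior samples, which carry more information than scores, so it makes no claim about the score-query model.

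### 3.3 Complexity of Zeroth-Order Sampling

We begin with bounds that are explicit in every parameter.

**Theorem 2.** *Let $d\ge1$ and $L,M,\varepsilon>0$.*

*(a) Algorithm 2 makes $\zeta(1+d/2)(LM/2\varepsilon)^{d/2}$ expected queries, all in one round. For every $V\in\mathcal P$, its output law satisfies*
$$q(dx)\ge e^{-\varepsilon\|x\|^2/M}p(x)\,dx,\qquad\text{and hence}\qquad\mathrm{KL}(p\|q)\le\varepsilon.$$

*(b) Every $(\varepsilon,0)$-accurate sampler $\mathcal A$ satisfies, on every $V\in\mathcal P$ with $\Delta\ge16M\varepsilon$,*
$$\mathsf Q(\mathcal A,V)\ge\frac H{10}\Big(\frac{\pi\Delta}\varepsilon\Big)^{d/2}-1.$$

**Remark 2.** For $V=\frac L2\|x\|^2$, part (b) reads $\mathsf Q+1\ge\frac1{10}((LM-d)/2\varepsilon)^{d/2}$. If $LM\ge d(d+2)/2$ and $\varepsilon\le1/48$, the bound in (a) is at most $10e\zeta(3/2)<72$ times this quantity, in every dimension. If only $LM\ge2d$, the two bounds still agree after changing $\varepsilon$ by an absolute factor.

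In the high-accuracy limit no gap remains, for any values of the parameters.

**Theorem 3.** *Fix $d,L,M$, and let $\delta_\varepsilon\in[0,1]$ be arbitrary.*

*(a) If each $\mathcal A_\varepsilon$ is $(\varepsilon,\delta_\varepsilon)$-accurate, then for every $V\in\mathcal P$,*
$$\liminf_{\varepsilon\to0}\varepsilon^{d/2}\mathsf Q(\mathcal A_\varepsilon,V)\ge\mathsf c_dH(\pi\Delta)^{d/2}.$$

*(b) Algorithm 3, denoted $\mathcal A^\star_\varepsilon$, is $(\varepsilon,0)$-accurate for every $\varepsilon>0$. For every $V\in\mathcal P$,*
$$\lim_{\varepsilon\to0}\varepsilon^{d/2}\mathsf Q(\mathcal A^\star_\varepsilon,V)=\mathsf c_dH(\pi\Delta)^{d/2}.$$

**Corollary 2.** *Suppose $\mathcal P\neq\emptyset$. Let $\mathsf Q^*(\varepsilon)$ be the infimum of $\sup_{V\in\mathcal P}\mathsf Q(\mathcal A,V)$ over $(\varepsilon,\delta_\varepsilon)$-accurate samplers. Then*
$$\lim_{\varepsilon\to0}\varepsilon^{d/2}\mathsf Q^*(\varepsilon)=\mathsf c_d\sup_{V\in\mathcal P}H(\pi\Delta)^{d/2}.$$
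*If $LM\ge d(d+2)/2$, the limit equals $\mathsf c_d\big(\frac{LM-d}2\big)^{d/2}$.*

**Remark 3.** The lower bounds remain valid if the sampler is told $V^*$ and all minimizers, and if each query also returns every derivative of $V$ that exists at the queried point. They use discontinuous perturbations, so they do not apply to samplers that are promised a smooth potential. Theorem 3 and Corollary 2 are asymptotic for fixed $d,L,M$, and we claim no uniformity in these parameters.

**Comparison to ZOD-MC.** The bound of [1, Corollary 1] is
$$\tilde O\Big(\max\Big\{\frac{d+M}\varepsilon,\frac{d^2}{\varepsilon^2}\Big\}\Big(\frac{d+M}\varepsilon\Big)^{\frac d2-1}\frac{L^{d/2}}d\Big)\max_ke^{L\|x^*\|^2+\|x_k\|^2}.$$
Theorem 2(a) saves a factor $1/\varepsilon$ and the whole exponential factor. It does so with less information and under a stronger criterion.

Theorem 3 also makes insensitivity to metastability precise. To leading order, the optimal cost depends on the target only through its peak density and second moment. Barrier heights, discontinuities and the number of modes play no further role. Attaining this cost does not require simulating a reverse diffusion.

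## Appendix A. Related Works

**Query complexity.** The closest lower bound is that of He and Zhang [7], and the idea of hiding a small mass as far away as the second moment permits is taken from their work. For $d\ge5$, their Theorem 8 and Pinsker's inequality give a KL lower bound of order $\varepsilon^{-(d-3)/4}$, up to logarithms, for samplers with a deterministic budget. We hide mass at every radius, on top of an arbitrary target, which yields the exact constant. Bounding the cost of uniformly good procedures on each instance follows the tradition of Lai and Robbins [21]. Rates for smooth potentials on a cube appear in [23].

**Approximate rejection sampling.** The works [18, 19, 20] study sampling with a limited number of draws from a given proposal, under an $f$-divergence constraint. Truncated A\* sampling with unnormalized weights is analyzed in [19]. The Poisson race and rejection sampling are therefore known tools. Our contribution is the choice of proposals and the proof that no adaptive method does better.

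**Posterior samples in diffusions.** The Gaussian bridge formula of [13] turns an exact posterior sample into an exact reverse step, a fact used in [14]. Lemma 1 applies this observation to the integrator of [1], which is not exact. That stochastic drift noise can be absorbed by injected Gaussian noise appears for Langevin methods in [15]. Comparing one-step marginals instead of path measures is used for TV in [9, 16], and a different local error framework for KL is developed in [24].

## Appendix B. Proofs

### B.1 Proofs of Lemma 1 and Theorem 1

Write the one-sample update as $x_{k+1}=a_kx_k+b_kz_k+\nu_k\xi_k$, where
$$a_k=e^{\gamma_k}-\frac{2h_k}{\sigma_k^2},\qquad b_k=\frac{2h_ke^{-u_k}}{\sigma_k^2},\qquad\nu_k^2=h_k(h_k+2).$$

**Proof of Lemma 1.** The pair $(z_k,x_k)$ has the law of $(X_0,e^{-u_k}X_0+\sigma_kG)$. Also $a_ke^{-u_k}+b_k=e^{-u_{k+1}}$. Thus $x_{k+1}$ is distributed as $e^{-u_{k+1}}X_0$ plus independent Gaussian noise of variance $a_k^2\sigma_k^2+\nu_k^2$. Since $\sigma_{k+1}^2=e^{2\gamma_k}\sigma_k^2-\nu_k^2$,
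$$a_k^2\sigma_k^2+\nu_k^2-\sigma_{k+1}^2=-4(1+h_k)h_k+\frac{4h_k^2}{\sigma_k^2}+2h_k(h_k+2)=\frac{4h_k^2}{\sigma_k^2}-2h_k^2=r_k\sigma_{k+1}^2.\qquad\square$$

**Proof of Theorem 1.** The local errors in Lemma 1 would add up in a metric, but KL has no triangle inequality. We replace it by a change of measure on the Gaussian noise.

Let $K_k=\mathrm{KL}(p_{u_k}\|q_k)$. Convexity of KL and $T\ge1$ give
$$K_0\le\tfrac12\big[Me^{-2T}-de^{-2T}-d\log(1-e^{-2T})\big]\le(d+M)e^{-2T}.$$
Since $h_k/(h_k+2)=\tanh(\gamma_k/2)\le\gamma_k/2$ and $\sigma_N^2\ge(1-e^{-2})\delta$,
$$E_k:=\frac{b_k^2\eta_k^2}{2\nu_k^2}\le\frac{\gamma_ke^{-2u_k}}{\sigma_k^4}\eta_k^2,\qquad\frac{r_k}{\nu_k^2}\le\frac{2\gamma_k}{\sigma_N^4}\le\frac{3\gamma_k}{\delta^2}.\tag{3}$$
The hypothesis implies $dR^2\le1$. Fix $k$, assume inductively that $K_k<\infty$, and drop the index from $a,b,\nu,r$. Put $\tau=r/R\in(0,1]$.

*Step 1: the oracle error.* Let $p'$ be the law of
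$$Y=e^{-u_{k+1}}X_0+\sigma_{k+1}\sqrt{1+r}\,G.$$
By Lemma 1, $p'$ results from one exact-oracle step started at $p_{u_k}$.

Given $x$, optimally couple an exact posterior sample $z$ with the oracle's answer $\hat z$. By joint convexity, the KL divergence between the two transition laws from $x$ is at most $b^2\mathbb E\|z-\hat z\|^2/(2\nu^2)\le E_k$. The chain rule and data processing give
$$K':=\mathrm{KL}(p'\|q_{k+1})\le K_k+E_k.$$

*Step 2: removing the excess variance.* Both $p'$ and $q_{k+1}$ have positive densities. Set
$$\ell=\log\frac{p'(Y)}{q_{k+1}(Y)},\qquad w=(1+r)^{d/2}e^{-r\|G\|^2/2}.$$
Then $\mathbb E\ell=K'$ and $\mathbb Ee^{-\ell}=1$, so $\mathbb E\phi(e^{-\ell})=K'$.

Reweighting by $w$ changes the law of $G$ to $\mathcal N(0,I/(1+r))$, and hence changes the law of $Y$ to $p_{u_{k+1}}$. Therefore
$$\mathrm{KL}(p_{u_{k+1}}\|p')\le\mathbb E(w-1)^2=\Big(1+\frac{r^2}{1+2r}\Big)^{d/2}-1\le dr^2$$
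and
$$K_{k+1}=\mathrm{KL}(p_{u_{k+1}}\|p')+K'+\mathbb E[(w-1)\ell].$$
The last expectation is finite because $w$ is bounded. Lemma 5, applied with $t=\min\{w-1,\tau\}$, gives
$$(w-1)\ell\le\tau\phi(e^{-\ell})+\frac{(w-1)^2}\tau+(w-1-\tau)_+\ell_+.$$
Using $dr^2\le dr^2/\tau=dRr$, we obtain
$$K_{k+1}\le(1+\tau)(K_k+E_k)+2dRr+\mathbb E[(w-1-\tau)_+\ell_+].\tag{4}$$

*Step 3: large weights are rare.* We have $\log w\le\frac r2(d-\|G\|^2)$ and $\log(1+\tau)\ge\tau/2$. So $w>1+\tau$ forces $\|G\|^2<d-1/R$.

This event is empty if $dR\le1$. In general its probability is at most $e^{-1/(4dR^2)}$, by the bound $\mathbb P(d-\|G\|^2\ge t)\le e^{-t^2/(4d)}$ for $t>0$ [22, Lemma 1]. By Cauchy–Schwarz,
$$\mathbb E(w-1-\tau)_+\le\beta r,\qquad\beta:=\sqrt d\,e^{-1/(8dR^2)}\mathbf 1\{dR>1\}.\tag{5}$$
Note that $\beta r=\beta R\tau\le\tau$.

*Step 4: the log-ratio on the rare event.* The density $q_{k+1}$ is $\mu*\mathcal N(0,\nu^2I)$, where $\mu$ is the law of $ax+b\hat z$ with $x\sim q_k$. Let $\tilde\mu$ be the corresponding law with $x\sim p_{u_k}$. Then $\mathrm{KL}(\tilde\mu\|\mu)\le K_k$.

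Apply the Gibbs variational inequality $\log\int e^Fd\mu\ge\int Fd\tilde\mu-\mathrm{KL}(\tilde\mu\|\mu)$ to $F=-\|y-\cdot\|^2/(2\nu^2)$. Since $p'\le(2\pi\nu^2)^{-d/2}$, this gives, for every $y$,
$$\log\frac{p'(y)}{q_{k+1}(y)}\le K_k+\frac{\mathbb E\|y-ax-b\hat z\|^2}{2\nu^2},\qquad x\sim p_{u_k}.$$
The proof of Lemma 1 and $r\le1$ give $\mathbb E\|ax+bz\|^2\le M+2d$. Thus the right side is at most
$$K_k+3E_k+\frac{3(\|y\|^2+M+2d)}{2\nu^2}.$$
On $\{\|G\|^2\le d\}$ we have $\mathbb E[\|Y\|^2\mid G]\le2M+4d$. On this event, therefore,
$$\mathbb E[\ell_+\mid G]\le K_k+3E_k+\frac{9(d+M)}{\nu^2}.\tag{6}$$

*Step 5: summation.* The weight $w$ depends only on $G$, so (4)–(6) yield
$$K_{k+1}\le\Big(1+\frac{2r_k}R\Big)K_k+5E_k+2dRr_k+9\beta(d+M)\frac{r_k}{\nu_k^2}.$$
The product of the factors $1+2r_k/R$ is at most $e^2$. Using (3),
$$K_N\le e^2\Big[K_0+5\sum_kE_k+2dR^2+27\beta(d+M)T\delta^{-2}\Big].$$
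If $dR\le1$, the last term vanishes. Otherwise $dR^2>1/d$, so the hypothesis forces $dR^2\le1/(8\Lambda)$. Then $\beta\le\sqrt d\,e^{-\Lambda}$, and the last term is at most $1/d<dR^2$. This proves (2). $\square$

### B.2 Remaining Proofs of Section 3.2

**Proof of Corollary 1.** Use the schedule $\gamma_k=\kappa\min\{1,u_k\}$ of [1, 8], with $\kappa\le1/2$ and the last step shortened to end at $\delta$. It has $N=O(S/\kappa)$ steps.

Since $u_{k+1}\ge u_k/2$ and $\sigma_k^2\ge(1-e^{-2})\min\{1,u_k\}$, we have $r_k=O(\kappa^2)$ and $R=O(\kappa S)$. Take
$$\kappa=\frac c{S\sqrt{d(\varepsilon^{-1}+\Lambda)}}$$
with a small absolute constant $c$. Then $dR^2\le\min\{\varepsilon,1/(8\Lambda)\}$, so Theorem 1 applies. The initialization term is at most $\varepsilon$. The oracle sum is at most $\frac\varepsilon S\sum_k\gamma_k/\sigma_k^2=O(\varepsilon\kappa N/S)=O(\varepsilon)$. $\square$

**Proof of Proposition 1.** The posterior is $\mathcal N(e^{-u_k}x,\sigma_k^2I)$. Hence the score estimate is $-x_k$ plus independent centered isotropic Gaussian noise, which vanishes if $n_k=\infty$. It follows that $q_k=\mathcal N(0,(1+\theta_k)I)$, where
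$$\theta_0=0,\qquad\theta_{k+1}\ge(1-h_k)^2\theta_k+2h_k^2.$$
Let $j$ be the last index with $u_j-\delta\ge1/4$. Then $\sum_{k>j}h_k\le e^{1/4}-1$, so $\prod_{k>j}(1-h_k)^2\ge(2-e^{1/4})^2\ge1/2$. By Cauchy–Schwarz,
$$\theta_N\ge\sum_{k\ge j}\gamma_k^2\ge\frac1{16N}.$$
Consequently
$$\mathrm{KL}(\gamma^d\|q_N)=\frac d2\int_0^{\theta_N}\frac{t\,dt}{(1+t)^2}\ge\frac d{4\cdot17^2N^2}.\qquad\square$$

### B.3 Upper Bounds of Section 3.3

**Proof of Theorem 2(a).** The expected number of queries is $\bar n$. The pairs $(x_i,\upsilon_i\lambda(x_i))$ can be realized as the points below the graph of $\lambda$ of a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$.

The map $(x,s)\mapsto(x,s/p(x))$ sends the full process to a Poisson process of intensity $p(x)\,dx\,dt$. Its point $(X,E)$ with smallest second coordinate has law $p\otimes\mathrm{Exp}(1)$.

If $Ep(X)\le\lambda(X)$, the preimage of this point is among those generated by the algorithm. It minimizes $se^{V(x)}$, so the algorithm outputs $X$. Since $p\le\bar H$,
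$$q(dx)\ge\big(1-e^{-\lambda(x)/p(x)}\big)p(x)\,dx\ge\big(1-e^{-\lambda(x)/\bar H}\big)p(x)\,dx=e^{-\varepsilon\|x\|^2/M}p(x)\,dx.$$
Thus $\mathrm{KL}(p\|q)\le\varepsilon\,\mathrm m_2^2/M\le\varepsilon$. $\square$

**Proof of Theorem 3(b).** Every minimizer lies in $B_{\rho_0}$, so some net point has potential at most $V^*+\tau$. Hence $V^*-\tau\le\hat V\le V^*$. Markov's inequality gives $p(B_\rho)\ge1-\tau$.

For integrable $g$ with $\mathbf 1_{B_\rho}\le g\le1$, the procedure $\mathrm{RS}(g)$ has output density $pg/\mathbb E_pg$. Its expected cost is
$$\frac{\int g}{Ze^{\hat V}\mathbb E_pg}\le\frac{e^\tau}{1-\tau}H\int g.\tag{7}$$

*The moment estimate.* Put
$$\bar m=\mathbb E_p\big[\|x\|^2\mid x\in B_\rho\big],\qquad D_\rho=\mathbb E_p\big[\|x\|^2\mathbf 1\{x\notin B_\rho\}\big].$$
Then $\bar m\le\mathrm m_2^2\le M$ and $D_\rho=\mathrm m_2^2-p(B_\rho)\bar m\le M-\bar m+\tau M$.

Each squared norm in Step 2 has mean $\bar m$ and variance at most $\rho^2\bar m\le M^2/\tau$. By Chebyshev's inequality, $|\hat m-\bar m|\le\tau M$ with probability at least $1-\tau^2$. On this event,
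$$(1+\tau)D_\rho\le D_\rho+\tau M\le\hat\Delta\le M-\bar m+4\tau M.\tag{8}$$
In all cases $3\tau M\le\hat\Delta\le3M$.

*Accuracy.* Conditionally on $\hat\Delta$, the KL error is
$$\mathbb E_p[-\log g]+\log\mathbb E_pg\le\mathbb E_p\phi(g)=\varepsilon D_\rho/\hat\Delta.$$
By convexity of KL and (8), the unconditional error is at most
$$\varepsilon\Big(\frac1{1+\tau}+\frac{\tau^2}{3\tau}\Big)\le\varepsilon.$$

*Cost.* Constants in this paragraph depend only on $d,L,M$. By (7) and $H\le\bar H$, the first two steps cost $O(\tau^{-5-d/2})$. For small $\varepsilon$ this is $O(\varepsilon^{-(10+d)/24})=o(\varepsilon^{-d/2})$.

In the third step, Lemma 4 gives $\int g\le\omega_d\rho^d+\mathsf c_d(\pi\hat\Delta/\varepsilon)^{d/2}$. By (8),
$$\mathbb E\hat\Delta^{d/2}\le(M-\bar m+4\tau M)^{d/2}+\tau^2(3M)^{d/2}.$$
Combining these with (7), we get, uniformly over $V\in\mathcal P$,
$$\varepsilon^{d/2}\mathsf Q(\mathcal A_\varepsilon^\star,V)\le\mathsf c_dH\big(\pi(M-\bar m)\big)^{d/2}+o(1).\tag{9}$$
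For fixed $V$ we have $\bar m\to\mathrm m_2^2$, which bounds the limit superior. Part (a), proved next, bounds the limit inferior. $\square$

### B.4 Lower Bounds of Section 3.3

Fix $V\in\mathcal P$. We may assume $\Delta>0$, since otherwise there is nothing to prove. Let $\mathcal A$ be $(\varepsilon,\delta)$-accurate, with $\delta\in[0,1]$.

Multiply the sampler's output by $e^\delta$. Its goal then becomes the law $\tilde p$ of $X_0+\varsigma G$, where $\varsigma^2=e^{2\delta}-1<7$. Let $q$ be the rescaled output law on input $V$. Let $\mu(A)$ be the expected number of queries in $A$ on input $V$, so that $\mu(\mathbb R^d)=\mathsf Q(\mathcal A,V)$.

***Hiding mass in a shell.*** For $\rho^2\ge2M$, define
$$v(\rho)=\frac\Delta{H(\rho^2-\Delta)},\qquad S_\rho=\big\{x:\omega_d\rho^d-v(\rho)\le\omega_d\|x\|^d\le\omega_d\rho^d\big\}.$$
This closed shell has volume exactly $v(\rho)$, because
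$$Hv(\rho)\le\Delta/M\le1-\mathrm m_2^2/\rho^2\le p(B_\rho)\le H\omega_d\rho^d.$$

For $\iota>0$, let $V'=\min\{V,V^*+\iota\}$ on $S_\rho$ and $V'=V$ elsewhere. Then $V'\le V$, and the two potentials have the same minimum and minimizers. So $V'$ satisfies Assumption 2. Moreover,
$$\frac1Z\int(\|x\|^2-M)e^{-V'}dx\le-\Delta+(\rho^2-M)Hv(\rho)\le0,$$
so $V'\in\mathcal P$.

The new target gives $S_\rho$ mass at least $e^{-\iota}Hv(\rho)/(1+e^{-\iota}Hv(\rho))$. As $\iota\to0$, this tends to $\Delta/\rho^2$.

***The sampler must hit or guess each shell.*** Run $\mathcal A$ on $V$ and on $V'$ with the same randomness. The runs coincide until a query lands in $S_\rho$. Since $S_\rho$ is closed, this is also true with the extra information of Remark 3. Hence the rescaled output law $q'$ on $V'$ satisfies
$$q'(A)\le q(A)+\mu(S_\rho)\qquad\text{for every Borel set }A.$$

Choose $w\ge0$ and $\vartheta\in(0,1]$ with $\mathbb P(\varsigma\|G\|\le w)\ge\vartheta$. Let $S_\rho^w$ be the closed $w$-neighborhood of $S_\rho$. After smoothing, at least a fraction $\vartheta$ of the mass of $S_\rho$ lies in $S^w_\rho$. Apply Lemma 3 to this set, using accuracy on $V'$, and let $\iota\to0$. This gives
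$$\mu(S_\rho)+q(S_\rho^w)\ge\frac{\vartheta\Delta}{\rho^2}\,U\Big(\frac{\varepsilon\rho^2}{\vartheta\Delta}\Big).\tag{10}$$

***Integrating over shells.*** For every $x$,
$$\int_{\|y\|^2\ge2M}\frac{\mathbf 1\{x\in S_{\|y\|}\}}{v(\|y\|)}\,dy\le1.\tag{11}$$
To see this, use the volume coordinate $s=\omega_d\|y\|^d$, in which $v$ is continuous and decreasing, and put $s_0=\omega_d\|x\|^d$. The integrand is supported on $\{s:s-v(s)\le s_0\le s\}$. If this set is nonempty, let $s_1$ be its largest element. The set lies in $[s_0,s_1]$, which has length at most $v(s_1)$, and on it $1/v(s)\le1/v(s_1)$.

Divide (10) by $v(\rho)$, put $\rho=\|y\|$, and integrate over a Borel set $\mathcal D\subseteq\{\|y\|^2\ge2M\}$. By (11) and Tonelli's theorem,
$$\mathsf Q(\mathcal A,V)+\int_{\mathcal D}\frac{q(S^w_{\|y\|})}{v(\|y\|)}\,dy\ \ge\ \vartheta H\int_{\mathcal D}\Big(1-\frac\Delta{\|y\|^2}\Big)U\Big(\frac{\varepsilon\|y\|^2}{\vartheta\Delta}\Big)dy.\tag{12}$$

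**Proof of Theorem 2(b).** Here $\delta=0$, so we take $w=0$, $\vartheta=1$ and $\mathcal D=\{\|y\|^2\ge2M\}$. By (11), the integral on the left of (12) is at most $1$.

On the right, use $1-\Delta/\|y\|^2\ge1/2$ and $U(t)\ge e^{-1-t}$ from Lemma 4. We obtain
$$\mathsf Q(\mathcal A,V)+1\ge\frac H{2e}\Big(\frac{\pi\Delta}\varepsilon\Big)^{d/2}\mathbb P\Big(\|G\|^2\ge\frac{4M\varepsilon}\Delta\Big).$$
Since $\Delta\ge16M\varepsilon$, the probability is at least $\mathbb P(|G_1|\ge1/2)>0.6$. Finally, $0.6/(2e)>1/10$. $\square$

**Proof of Theorem 3(a).** Fix $\vartheta\in(0,1)$ and $0<a<b$. By Markov's inequality, $w=\sqrt{7d/(1-\vartheta)}$ is admissible for every $\delta\le1$. Take
$$\mathcal D=\{y:a\le\sqrt\varepsilon\|y\|\le b\},\qquad F=\{x:\sqrt\varepsilon\|x\|\ge a/2\}.$$
Below, $\varepsilon$ is small, and implied constants do not depend on $\varepsilon$, $\delta$ or the sampler. We bound the integral on the left of (12) using three facts.

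- For $y\in\mathcal D$, we have $v(\|y\|)=\Theta(\varepsilon)$. In particular, $S_{\|y\|}$ has radial thickness at most $1$.
- If $y\in\mathcal D$ and $x\in S^w_{\|y\|}$, then $\big|\|x\|-\|y\|\big|\le w+1$. Thus $x\in F$, and for each $x$ the set of such $y$ has volume $O(\varepsilon^{-(d-1)/2})$.
- Markov's inequality gives $\tilde p(F)=O(\varepsilon)$. The Hellinger–KL inequality gives $(\sqrt{q(F)}-\sqrt{\tilde p(F)})^2\le\mathrm{KL}(\tilde p\|q)\le\varepsilon$. Hence $q(F)=O(\varepsilon)$.

By Tonelli's theorem, that integral is
$$O\big(\varepsilon^{-1}\cdot\varepsilon^{-(d-1)/2}\cdot\varepsilon\big)=o(\varepsilon^{-d/2}).$$
Rescaling $y$ on the right of (12) now yields
$$\liminf_{\varepsilon\to0}\varepsilon^{d/2}\mathsf Q(\mathcal A_\varepsilon,V)\ge\vartheta H\int_{a\le\|y\|\le b}U\Big(\frac{\|y\|^2}{\vartheta\Delta}\Big)dy.$$
Let $a\to0$, $b\to\infty$ and then $\vartheta\to1$. By Lemma 4, the right side tends to $\mathsf c_dH(\pi\Delta)^{d/2}$. $\square$

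### B.5 Proof of Corollary 2

Let $\mathcal K=\sup_{V\in\mathcal P}H\Delta^{d/2}$. The lower bound follows from Theorem 3(a). By (9), the upper bound follows once we show that $H(M-\bar m)^{d/2}\le\mathcal K+o(1)$ uniformly in $V$.

Let $\rho=\sqrt{M/\tau}$ as in Algorithm 3, with $\varepsilon$ so small that $\rho>\rho_0$. Define $V'=V$ on $B_\rho$ and
$$V'(x)=V^*+\tfrac L2\operatorname{dist}(x,\arg\min V)^2\qquad\text{for }x\notin B_\rho.$$
Then $V'\ge V$, the minimizers are unchanged, and Assumption 2 holds for $V'$. Mass has been removed only where $\|x\|^2>M$, so Assumption 1 also holds. Thus $V'\in\mathcal P$, and its peak density satisfies $H'\ge H$.

The normalizing constant of $V'$ is at least $\int_{B_\rho}e^{-V}\ge Z/2$. Its second moment is therefore at most
$$\bar m+2\bar H\int_{\|x\|>\rho}\|x\|^2e^{-L(\|x\|-\rho_0)^2/2}dx=\bar m+o(1),$$
uniformly in $V$. Writing $\Delta'$ for the unused budget of $V'$, we get
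$$H(M-\bar m)^{d/2}\le H'(\Delta'+o(1))^{d/2}\le\mathcal K+o(1).$$

To evaluate $\mathcal K$, put $\theta=H/\bar H\in(0,1]$. Lemma 2 gives $H\Delta^{d/2}\le\bar H\theta(M-\theta d/L)^{d/2}$. The logarithmic derivative of the right side in $\theta$ is
$$\frac1\theta-\frac{d^2}{2(LM-\theta d)}.$$
It is nonnegative on $(0,1]$ when $LM\ge d(d+2)/2$. In that case $\mathcal K=\bar H(M-d/L)^{d/2}$, attained by $V=\frac L2\|x\|^2$. $\square$

### B.6 Side Lemmas

**Lemma 2.** *For $V\in\mathcal P$ and any minimizer $x^*$,*
$$H\le\bar H,\qquad\mathrm m_2^2\ge\frac H{\bar H}\Big(\|x^*\|^2+\frac dL\Big),\qquad\|x^*\|\le\rho_0.$$

*Proof.* Assumption 2 says that $p$ dominates $H/\bar H$ times the density of $\mathcal N(x^*,I/L)$. Integrating $1$ and $\|x\|^2$ gives the first two claims. Markov's inequality gives $H\omega_d(2M)^{d/2}\ge1/2$. Hence $\|x^*\|^2\le M\bar H/H\le\rho_0^2$. $\square$

**Lemma 3.** *If $\mathrm{KL}(P\|Q)\le\varepsilon$ and $P(A)\ge\alpha>0$, then $Q(A)\ge\alpha U(\varepsilon/\alpha)$.*

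*Proof.* Put $a=P(A)$ and $b=Q(A)$. Data processing and the inequality $x\log(x/y)\ge x-y$ give
$$\varepsilon\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ge a\log\frac ab+b-a=a\,\phi(b/a).$$
So $b\ge aU(\varepsilon/a)$; when $b\ge a$ this holds simply because $U\le1$. The function $a\mapsto aU(\varepsilon/a)$ is increasing, which finishes the proof. $\square$

**Lemma 4.** *We have $e^{-1-t}\le U(t)\le e^{-t}$ and $\int_{\mathbb R^d}U(\|y\|^2)\,dy=\pi^{d/2}\mathsf c_d$. In particular, $1/e\le\mathsf c_d\le1$.*

*Proof.* The identity $\phi(U(t))=t$ reads $U(t)=e^{U(t)-1-t}$, and $0<U\le1$. The layer-cake formula gives $\int U(\|y\|^2)\,dy=\omega_d\int_0^1\phi(u)^{d/2}du$, where $\omega_d=\pi^{d/2}/\Gamma(1+d/2)$. $\square$

**Lemma 5.** *If $\tau>0$, $t\le\tau$ and $\ell\in\mathbb R$, then $t\ell\le\tau\phi(e^{-\ell})+t^2/\tau$.*

*Proof.* Put $y=t/\tau$. For $y<1$, the function $y\ell-\phi(e^{-\ell})$ is maximized at $e^{-\ell}=1-y$. Its maximum is $y+(1-y)\log(1-y)\le y^2$. The case $y=1$ follows by continuity. $\square$
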